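\documentclass[a4paper]{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cc}{\mathfrak c}
\newcommand{\sg}{{\rm sg}}
\newcommand{\Lt}{{\mathbb L^2}}
\newcommand{\Lp}{{\mathbb L^p}}
\begin{document}
\title[No Calculable Unbiased Substitute for Skorokhod's Integral]{On the Nonexistence of a Calculable Unbiased Substitute for Skorokhod's Integral in Fractional SDE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The drift function $b$ of $dX_t=b(X_t)dt+\sigma dB_t$, where $B$ is a fractional Brownian motion with $H\in(1/2,1)$, is often estimated through Skorokhod integrals $\int_0^T\varphi(X_t)\delta X_t$. They have the right mean, but they depend on $b$. We prove that, unless $\varphi$ is constant, no calculable statistic of $N$ independent copies of $X$ has the same mean. This holds for every $N$, even if $b$ is restricted to an arbitrarily small neighborhood of a given function. Calculable means of polynomial growth and continuous at smooth paths, for a H\"older norm. The main tool is a homogenization theorem: a fast periodic drift can multiply the noise by any prescribed constant in $(0,1]$.
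\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Let $X=X^b$ be the solution of
\begin{equation}\label{sde}
X_t=x_0+\int_0^tb(X_u)du+\sigma B_t\ ;\ t\in[0,T],
\end{equation}
where $B=(B_t)_{t\geqslant0}$ is a fractional Brownian motion with Hurst index $H\in(1/2,1)$. The quantities $T>0$, $x_0\in\R$, $\sigma\neq0$ and $H$ are known. The unknown function $b$ belongs to
\[
\mathbb B:=\{b\in C^1(\R):\|b'\|_\infty<\infty\},
\]
and $N$ independent copies $X^1,\dots,X^N$ of $X$ are observed.

Least squares and projection methods for $b$ rest on one property of Skorokhod's integral. For every $\varphi\in\mathbb B$,
\begin{equation}\label{mean}
\E\left(\int_0^T\varphi(X_t)\delta X_t\right)=
\E\left(\int_0^T\varphi(X_t)b(X_t)dt\right)=T\langle bf_b,\varphi\rangle,
\end{equation}
where $f_b$ is the average over $[0,T]$ of the densities of the $X_t$'s. For methods based on one long path, see Hu and Nualart \cite{HN10}, Hu et al. \cite{HNZ19} and Comte and Marie \cite{CM19}. For methods based on copies, see Comte and Genon-Catalot \cite{CGC20} when $H=1/2$, and Comte and Marie \cite{CM21} and Marie \cite{Ma,Mb} when $H>1/2$.

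However, this integral is not a statistic. With $\alpha_H:=H(2H-1)$, Proposition 2.4 of \cite{Mb} gives
\begin{equation}\label{trace}
\int_0^T\varphi(X_t)\delta X_t=\int_0^T\varphi(X_t)dX_t
-\alpha_H\sigma^2\int_0^T\!\!\int_0^t\varphi'(X_t)e^{\int_u^tb'(X_r)dr}(t-u)^{2H-2}dudt,
\end{equation}
and the last term involves $b'$. In \cite{CM21}, this term is approximated through the derivative of $X$ with respect to $x_0$. In \cite{Ma}, and in Amorino et al. \cite{ACM25}, a parametric drift is replaced in the correction term by the estimator itself, which leads to a fixed point problem. The paper \cite{Mb} does the same for a projection estimator of $b$. These approximations are not designed to preserve (\ref{mean}).

Many random variables have the same mean as (\ref{trace}), and the dependence of (\ref{trace}) on $b$ says nothing about the others. This suggests the following question.
\begin{quote}
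\emph{Is there a calculable statistic $J(X^1,\dots,X^N)$ whose mean is $T\langle bf_b,\varphi\rangle$ for every $b$?}
\end{quote}
Such a statistic would give a projection estimator with unbiased coefficients and no fixed point to compute. When $H=1/2$, It\^o's formula provides one:
\begin{equation}\label{ito}
J(X)=\overline\varphi(X_T)-\overline\varphi(x_0)-\frac{\sigma^2}{2}\int_0^T\varphi'(X_t)dt,
\quad\textrm{where }\overline\varphi'=\varphi.
\end{equation}

We call a statistic calculable when, for some H\"older norm of order less than $H$, it has polynomial growth and is continuous at smooth paths (Definition \ref{calculable}). Our main result, Theorem \ref{main}, says that the answer is then negative for every $H\in(1/2,1)$ and every nonconstant $\varphi$. Precisely,
\begin{equation}\label{gap}
\inf_{N\geqslant1}\ \inf_{J\textrm{ calculable}}\ \sup_{b\in\mathbb B}\
|\E(J(X^1,\dots,X^N))-T\langle bf_b,\varphi\rangle|>0.
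\end{equation}
Moreover, no calculable statistic is unbiased on a neighborhood of a drift function, however small the neighborhood and however large $N$. To our knowledge, earlier works only point out that the Skorokhod integral itself cannot be computed.

The proof constructs two limits of solutions of (\ref{sde}) with the same distribution but different values of (\ref{mean}). In both limits, the path seems to rest at $x_0$, and then moves to another point. During the rest, it crosses two microscopic regions. One crossing takes a deterministic time, and the other takes a time which depends on $B$. Exchanging the regions leaves the distribution of the path unchanged, because $B$ has stationary increments. It changes the correlation between the path and $B$, because these increments are dependent.

To stay in a microscopic region and remain sensitive to $B$, the path has to be driven by a small multiple of $B$, although $\sigma$ is fixed. Section \ref{periodic_section} shows that a fast periodic drift has this effect. Its Brownian counterpart is classical, with convergence in distribution only; see Pavliotis and Stuart \cite{PS07} for the statistical consequences. Convergence in probability for a different fractional averaging problem is due to Hairer and Li \cite{HL20}. Our argument combines the almost additivity behind Poincar\'e's rotation number with the reduction principle of Taqqu \cite{T75} and Arcones \cite{A94}. The general idea of excluding unbiased estimators through a singular limit of the model appears in Liu and Brown \cite{LB93}.

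Section \ref{basics} gathers preliminary results, and the main theorem is proved in Section \ref{main_section}.

\section{Basics on calculable statistics}\label{basics}
Replacing $(X,b,\varphi)$ by $(X/\sigma,b(\sigma\cdot)/\sigma,\sigma\varphi(\sigma\cdot))$, we assume from now on that $\sigma=1$. A function $\varphi\in\mathbb B$ is fixed.

\medskip\noindent{\bf Notations:}
\begin{itemize}
\item For $x:[0,T]\to\R$, $\|x\|_\gamma:=|x_0|+\sup_{u<t}|x_t-x_u|/(t-u)^\gamma$. The closure of $C^\infty([0,T])$ for this norm is denoted by $\mathcal C^\gamma$. It contains the H\"older functions of order greater than $\gamma$.
\item If $U$ is a functional of $B$, then $U\circ\theta_u$ is the same functional of $B_{u+\cdot}-B_u$. It has the same distribution as $U$.
\item The letter $\cc$ denotes positive constants which may change from line to line.
\end{itemize}
Integrals with respect to $dX$ or $dB$ are Young integrals. For $\gamma>1/2$, they obey the usual chain rule and
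\begin{equation}\label{young}
\left\|\int_0^\cdot y_tdx_t\right\|_\gamma\leqslant\cc\|y\|_\gamma\|x\|_\gamma.
\end{equation}
For $\gamma<H$, $\|B\|_\gamma$ has a Gaussian tail by Fernique's theorem. By Gronwall's lemma,
\begin{equation}\label{gronwall}
\|X^b\|_\gamma\leqslant\cc(1+\|B\|_\gamma),
\end{equation}
where $\cc$ depends on $b$ only through an upper bound on $|b(0)|+\|b'\|_\infty$.

\begin{definition}\label{calculable}
A calculable statistic is a Borel map $J:(\mathcal C^\gamma)^N\to\R$, for some $N\geqslant1$ and $\gamma\in(1/2,H)$, such that:
\begin{enumerate}
\item $|J(x^1,\dots,x^N)|$ is bounded by a polynomial in $\|x^1\|_\gamma,\dots,\|x^N\|_\gamma$.
\item $J$ is continuous at every point of $C^\infty([0,T])^N$.
\end{enumerate}
\end{definition}

\begin{example}
Every statistic which is continuous and of polynomial growth for the uniform norm is calculable. This includes (\ref{ito}). It also includes the right-hand side of (\ref{trace}) with $b$ replaced by a fixed element of $\mathbb B$, from which the map $\Phi_m$ of \cite{Mb} is built. Iterated Young integrals of $X^1,\dots,X^N$ are calculable as well.
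\end{example}

Let $\mathcal X$ be the space of the processes $X=(X_t)_{t\in[0,T]}$ which are functionals of $B$ and satisfy $\E(\|X\|_\gamma^p)<\infty$ for all $\gamma<H$ and $p\geqslant1$. These norms define a metrizable topology on $\mathcal X$. Interpolation between H\"older norms gives the following criterion.
\begin{itemize}
\item[(C)] If $\sup_k\E(\|X^{(k)}\|_\gamma^p)<\infty$ for all $\gamma<H$ and $p\geqslant1$, and if $\|X^{(k)}-X\|_\infty\to0$ in probability, then $X^{(k)}\to X$ in $\mathcal X$.
\end{itemize}
Let $\overline{\mathcal S}$ be the closure of $\{X^b\ ;\ b\in\mathbb B\}$ in $\mathcal X$. For $X\in\mathcal X$ with independent copies $X^1,\dots,X^N$, set
\[
M_J(X):=\E(J(X^1,\dots,X^N))
\]
and
\begin{equation}\label{Psi}
\Psi(X):=\E(\overline\varphi(X_T)-\overline\varphi(X_0))-\E\left(\int_0^T\varphi(X_t)dB_t\right).
\end{equation}
By the chain rule, $\Psi(X^b)$ is the quantity (\ref{mean}). So, the bias of $J$ at $b$ is
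\[
\Delta_J(b):=M_J(X^b)-\Psi(X^b).
\]

\begin{proposition}\label{continuity}
Let $J$ be calculable, and assume that $X^{(k)}\to X$ in $\mathcal X$. Then $\Psi(X^{(k)})\to\Psi(X)$. If in addition $X$ has smooth paths, or if $\mathbb P(X^{(k)}\neq X)\to0$, then $M_J(X^{(k)})\to M_J(X)$.
\end{proposition}
\begin{proof}
Since $\varphi$ is Lipschitz continuous, $\varphi(X^{(k)})\to\varphi(X)$ in $\mathcal X$ by (C). The first assertion follows from (\ref{young}) and the quadratic growth of $\overline\varphi$. Now, construct the copies of all the processes from the same $N$ independent copies of $B$. Under either additional condition, the values of $J$ converge in probability. They are bounded in $\Lt$ by the growth condition, so their means converge.
\end{proof}

\begin{proposition}\label{analytic}
For every calculable $J$, $b\in\mathbb B$ and compactly supported $g\in C^1(\R)$, the function $z\mapsto\Delta_J(b+zg)$ is real analytic on $\R$.
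\end{proposition}
\begin{proof}
We use Girsanov's theorem in the following form (see Nualart and Ouknine \cite{NO02}). There are a Brownian motion $W$ generating the filtration of $B$, and a deterministic nonanticipative linear operator $\mathcal K$, bounded from the $\eta$-H\"older functions into $\Lt([0,T])$ for every $\eta>H-1/2$, with the following property. If $y$ is adapted and $\mathcal Ky$ satisfies Novikov's condition, then $B-\int_0^\cdot y_tdt$ is a fractional Brownian motion on $[0,T]$ under the probability of density
\[
\exp\left(\int_0^T(\mathcal Ky)_tdW_t-\frac12\int_0^T(\mathcal Ky)_t^2dt\right).
\]
Take $y=g(X^b)$, and set $S:=\int_0^T(\mathcal Ky)_tdW_t$ and $Q:=\int_0^T(\mathcal Ky)_t^2dt$. Since $g$ is bounded and Lipschitz continuous, (\ref{gronwall}) gives, for $\gamma\in(1/2,H)$,
\[
Q\leqslant\cc\|y\|_{1/2}^2\leqslant\cc(1+\|B\|_\gamma)^{1/\gamma}.
\]
As $1/\gamma<2$, $Q$ has exponential moments of all orders. So does $S$, because $\E(e^{aS})^2\leqslant\E(e^{2a^2Q})$ for $a\in\R$. Therefore, $z\mapsto\E(Ue^{zS-z^2Q/2})$ is entire for every $U\in\Lt$.

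For real $z$, under the density $e^{zS-z^2Q/2}$, the process $X^b$ has the distribution of $X^{b+zg}$. Then
\[
\Psi(X^{b+zg})=\E\left(e^{zS-z^2Q/2}\int_0^T\varphi(X_t^b)(b+zg)(X_t^b)dt\right)
\]
is analytic in $z$. The same argument applies to $M_J(X^{b+zg})$, with $S$ and $Q$ summed over the $N$ copies.
\end{proof}

\section{A homogenization theorem for periodic drift functions}\label{periodic_section}
Throughout this section, $\vartheta$ is a fixed number such that
\[
\max\{1/2,2H-1\}<\vartheta<H.
\]

\noindent{\bf Notations:}
\begin{itemize}
\item For $L>0$, $\mathbb V_L$ is the space of the centered and square integrable functionals of $(B_t)_{t\in[0,L]}$.
\item For a centered random variable $U$,
\[
\|U\|_\sg:=\inf\{a\geqslant0:\E(e^{zU})\leqslant e^{a^2z^2/2}\textrm{ for every }z\in\R\}.
\]
This is a norm, and $\|U\|_\Lp\leqslant\cc_p\|U\|_\sg$. By Hoeffding's lemma, $\|U-\E(U)\|_\sg\leqslant a$ whenever $|U|\leqslant a$.
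\end{itemize}

The first lemma is a reduction principle for sums over consecutive blocks. Its constants do not depend on the functional being summed, so it can be iterated.

\begin{lemma}\label{blocks}
There exist $\cc_{\ref{blocks}}>0$ and a sequence $\varepsilon_n\to0$, depending only on $H$ and $\vartheta$, and linear forms $m_L:\mathbb V_L\to\R$ with $m_L(B_L)=1$, such that for all $L>0$, $U\in\mathbb V_L$ and $n\geqslant1$,
\begin{align}
|m_L(U)|&\leqslant\cc_{\ref{blocks}}L^{-H}\|U\|_\Lt,\label{block_a}\\
\Big\|\sum_{j=0}^{n-1}U\circ\theta_{jL}-m_L(U)B_{nL}\Big\|_\Lt&\leqslant\varepsilon_nn^\vartheta\|U\|_\Lt,\label{block_b}\\
\Big\|\sum_{j=0}^{n-1}U\circ\theta_{jL}\Big\|_\sg&\leqslant\cc_{\ref{blocks}}n^H\|U\|_\sg.\label{block_c}
\end{align}
\end{lemma}
\begin{proof}
By self-similarity, it is enough to consider $L=1$. Each of the three steps below gives one inequality.

\medskip\noindent{\bf Step 1.} For a step function $w$ on $[0,1]$, set $\mathbf B(w):=\int_0^1w(t)dB_t$. Its variance is a constant multiple of $\int_\R|\widehat w(y)|^2|y|^{1-2H}dy$. Any $g\in C^1([0,1])$ has an extension to $\R$ satisfying
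\[
\int_\R|\widehat g(y)|^2|y|^{2H-1}dy\leqslant\int_\R|\widehat g(y)|^2(1+y^2)dy\leqslant\cc\|g\|_{C^1}^2.
\]
By Plancherel's formula and the Cauchy-Schwarz inequality,
\begin{equation}\label{duality}
\left|\int_0^1w(t)g(t)dt\right|\leqslant\cc\|\mathbf B(w)\|_\Lt\|g\|_{C^1}.
\end{equation}
In particular, $\mathbf B(w)\mapsto\int_0^1w(t)dt$ extends to a bounded linear form on the Gaussian space $\mathcal G$ spanned by $(B_t)_{t\in[0,1]}$. Define $m_1(U)$ as its value at the orthogonal projection of $U$ on $\mathcal G$. Then $m_1(B_1)=1$, and (\ref{block_a}) holds.

\medskip\noindent{\bf Step 2.} For step functions $w,\overline w$ and $j\geqslant2$,
\[
\E(\mathbf B(w)\cdot\mathbf B(\overline w)\circ\theta_j)=
\alpha_H\int_0^1\!\!\int_0^1w(u)\overline w(t)(j+t-u)^{2H-2}dudt.
\]
Apply (\ref{duality}) in each variable. This shows that the largest correlation $\mathfrak r_j$ between an element of $\mathcal G$ and an element of $\mathcal G\circ\theta_j$ satisfies
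\begin{equation}\label{correlation}
\mathfrak r_j\leqslant\cc j^{2H-2}.
\end{equation}
When $\int_0^1w(t)dt=0$, the constant $j^{2H-2}$ can be subtracted from the kernel, and the same argument bounds the correlation by $\cc j^{2H-3}$. By density, this extends to $\mathcal G\cap\ker(m_1)$. Both bounds are trivial for $j=1$.

Consider $V:=U-m_1(U)B_1$ and its Wiener chaos expansion $V=\sum_{q\geqslant1}V_q$. Then $\|V\|_\Lt\leqslant\cc\|U\|_\Lt$ and $V_1\in\ker(m_1)$. Chaoses of different orders are orthogonal. Moreover,
\[
|\E(V_q\cdot V_q\circ\theta_j)|\leqslant\mathfrak r_j^q\|V_q\|_\Lt^2,
\]
because this covariance is given by the $q$-th tensor power of the orthogonal projection from $\mathcal G$ into $\mathcal G\circ\theta_j$ (see Janson \cite{J97}, Chapter 4). Therefore,
\[
|\E(V\cdot V\circ\theta_j)|\leqslant\cc(j^{2H-3}+j^{4H-4})\|V\|_\Lt^2\leqslant\cc j^{4H-4}\|U\|_\Lt^2.
\]
The left-hand side of (\ref{block_b}) is the norm of $\sum_{j<n}V\circ\theta_j$, so its square is at most $\cc n\sum_{j=1}^nj^{4H-4}\|U\|_\Lt^2$. Since $n\sum_{j=1}^nj^{4H-4}=o(n^{2\vartheta})$, this proves (\ref{block_b}).

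\medskip\noindent{\bf Step 3.} We use Theorem 1 of Chen et al. \cite{CDP15}. Let $Z_0,\dots,Z_{n-1}$ be centered and jointly Gaussian vectors, whose joint covariance matrix is at most $P$ times its block diagonal part. Then, for nonnegative Borel functions $g_j$,
\[
\E\Big(\prod_jg_j(Z_j)\Big)\leqslant\prod_j\E(g_j(Z_j)^P)^{1/P}.
\]
If $Z_j$ has its components in $\mathcal G\circ\theta_j$, the assumption holds with $P=1+2\sum_{j=1}^{n-1}\mathfrak r_j$, and $P\leqslant\cc n^{2H-1}$ by (\ref{correlation}). So, if $U$ depends on finitely many values of $B$,
\[
\E\Big[\exp\Big(z\sum_{j=0}^{n-1}U\circ\theta_j\Big)\Big]\leqslant\E(e^{PzU})^{n/P}\leqslant e^{nPz^2\|U\|_\sg^2/2},
\]
which is (\ref{block_c}). For a general $U$, condition on the values of $B$ on a dyadic grid of $[0,1]$. This does not increase $\|U\|_\sg$, and martingale convergence together with Fatou's lemma gives the result.
\end{proof}

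For a $1$-periodic function $\beta\in C^1(\R)$, let $F=F^\beta$ be the solution of
\[
F_t=\int_0^t\beta(F_u)du+B_t\ ;\ t\geqslant0.
\]

\begin{theorem}\label{periodic}
There exist two real numbers $\mathfrak v(\beta)$ and $\mathfrak s(\beta)$ such that, when $t\to\infty$,
\[
\|F_t-\mathfrak v(\beta)t-\mathfrak s(\beta)B_t\|_\Lp=
\begin{cases}
O(t^\vartheta)&\textrm{if }p=2,\\
o(t^H)&\textrm{for every }p<\infty.
\end{cases}
\]
Moreover, for $\beta_\lambda(x):=-\lambda\sin(2\pi x)$, $\mathfrak v(\beta_\lambda)=0$, and $\mathfrak s(\beta_\lambda)$ takes every value in $(0,1]$ as $\lambda$ runs over $\R_+$.
\end{theorem}
\begin{proof}
Step 1 shows that $F$ is almost additive. Steps 2 and 3 give the two estimates, and Step 4 concerns $\beta_\lambda$.

\medskip\noindent{\bf Step 1.} Let $\phi_t(x)$ be the solution starting from $x$. The map $\phi_t$ is increasing, and $\phi_t(x+1)=\phi_t(x)+1$. Hence
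\begin{equation}\label{circle}
|\phi_t(x)-x-F_t|\leqslant1\ ;\ \forall x\in\R.
\end{equation}
By the flow property, for $0=t_0<\dots<t_k=t$,
\begin{equation}\label{additive}
\Big|F_t-\sum_{j=0}^{k-1}F_{t_{j+1}-t_j}\circ\theta_{t_j}\Big|\leqslant k.
\end{equation}
In particular, $t\mapsto\E(F_t)$ is additive up to a bounded error, and it is locally bounded. By Fekete's lemma, $\E(F_t)=\mathfrak v(\beta)t+O(1)$ for some $\mathfrak v(\beta)$.

Set $G_t:=F_t-\E(F_t)$. With $G$ in place of $F$, the difference in (\ref{additive}) is at most $k$ in both norms $\|.\|_\Lt$ and $\|.\|_\sg$. For $t\leqslant1$, both norms of $G_t$ are at most $1+\|\beta\|_\infty$.

\medskip\noindent{\bf Step 2.} Fix $n\geqslant2$ such that $\varepsilon_n\leqslant1/2$. For $L\geqslant1$ and $k\geqslant0$, define
\[
L_k:=n^kL,\quad s_0:=0,\quad s_{k+1}:=m_{L_k}(G_{L_k})\quad\textrm{and}\quad R_k:=G_{L_k}-s_kB_{L_k}.
\]
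Then $s_{k+1}-s_k=m_{L_k}(R_k)$, and
\[
R_{k+1}=\Big(G_{L_{k+1}}-\sum_{j=0}^{n-1}G_{L_k}\circ\theta_{jL_k}\Big)
+\Big(\sum_{j=0}^{n-1}R_k\circ\theta_{jL_k}-m_{L_k}(R_k)B_{L_{k+1}}\Big).
\]
By Step 1 and (\ref{block_b}),
\[
\|R_{k+1}\|_\Lt\leqslant n+\frac12n^\vartheta\|R_k\|_\Lt.
\]
By induction, $\|R_k\|_\Lt\leqslant A_Ln^{k\vartheta}$ with $A_L:=\|G_L\|_\Lt+2n$. Since $\vartheta<H$, (\ref{block_a}) shows that $(s_k)$ has a limit $s(L)$, and that
\begin{equation}\label{limit}
|s(L)-s_k|\leqslant\cc A_LL^{-H}n^{k(\vartheta-H)}
\quad\textrm{and}\quad
\|G_{L_k}-s(L)B_{L_k}\|_\Lt\leqslant\cc A_Ln^{k\vartheta}.
\end{equation}
Here $n$ and $\cc$ depend neither on $\beta$ nor on $L$.

Set $\mathfrak s(\beta):=s(1)$. For $t\geqslant1$, expand $\lfloor t\rfloor$ in base $n$. This splits $[0,t]$ into fewer than $n$ intervals of each length $n^k\leqslant t$, and at most one interval of length less than $1$. By Step 1 and (\ref{limit}),
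\begin{equation}\label{L2}
\|G_t-\mathfrak s(\beta)B_t\|_\Lt=O(t^\vartheta).
\end{equation}
Comparing (\ref{L2}) with (\ref{limit}) at $t=L_k\to\infty$ gives $s(L)=\mathfrak s(\beta)$ for every $L$. So, by (\ref{limit}) with $k=0$,
\begin{equation}\label{finite_size}
|\mathfrak s(\beta)|\leqslant\cc L^{-H}(\|F_L\|_\Lt+2n)\ ;\ \forall L\geqslant1.
\end{equation}

\medskip\noindent{\bf Step 3.} Given $\eta>0$, choose $\overline n\geqslant2$ such that $\cc_{\ref{blocks}}\leqslant\overline n^\eta/2$. By Step 1 and (\ref{block_c}),
\[
\|G_{\overline nL}\|_\sg\leqslant\overline n+\frac12\overline n^{H+\eta}\|G_L\|_\sg.
\]
The induction and the splitting used in Step 2 give $\|G_t\|_\sg=O(t^{H+\eta})$. Set $D_t:=G_t-\mathfrak s(\beta)B_t$. For $p\geqslant2$, by (\ref{L2}),
\[
\E(|D_t|^p)\leqslant\|D_t\|_\Lt\|D_t\|_{\mathbb L^{2p-2}}^{p-1}=O(t^{\vartheta+(p-1)(H+\eta)}).
\]
This is $o(t^{pH})$ when $(p-1)\eta<H-\vartheta$.

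\medskip\noindent{\bf Step 4.} Take $\beta=\beta_\lambda$. This function is odd, so $F_t$ is symmetric and $\mathfrak v(\beta_\lambda)=0$. By Gronwall's lemma, $\lambda\mapsto G_t$ is continuous in $\Lt$, so each $s_k$ is continuous in $\lambda$. For $L=1$, the convergence in (\ref{limit}) is locally uniform in $\lambda$, because $A_1\leqslant1+\lambda+2n$. Hence $\lambda\mapsto\mathfrak s(\beta_\lambda)$ is continuous. Since $\mathfrak s(\beta_0)=1$, it remains to prove that it tends to $0$ at infinity.

Fix $L\geqslant1$. If $F_L>1$, there are $u<t\leqslant L$ such that $F_u=1/8$, $F_t=3/8$, and $F$ stays in $[1/8,3/8]$ on $[u,t]$. Then
\[
B_t-B_u\geqslant\frac14(1+\lambda(t-u))\geqslant\frac14\sqrt{\lambda(t-u)}.
\]
The case $F_L<-1$ is symmetric. So, on $\{|F_L|>1\}$, the $1/2$-H\"older seminorm of $B$ on $[0,L]$ is at least $\sqrt\lambda/4$. The probability of this event decreases exponentially in $\lambda$. Since $|F_L|\leqslant\lambda L+|B_L|$, we get $\limsup_{\lambda\to\infty}\|F_L\|_\Lt\leqslant1$. By (\ref{finite_size}),
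\[
\limsup_{\lambda\to\infty}|\mathfrak s(\beta_\lambda)|\leqslant\cc(1+2n)L^{-H},
\]
and $L$ is arbitrary.
\end{proof}

As a consequence, every smaller noise level can be obtained in the limit by changing only the drift function.

\begin{proposition}\label{small_noise}
For every $\mathfrak s\in(0,1]$ and every bounded $v\in\mathbb B$, the set $\overline{\mathcal S}$ contains the solution $Z$ of
\begin{equation}\label{homogenized}
Z_t=x_0+\int_0^tv(Z_u)du+\mathfrak sB_t\ ;\ t\in[0,T].
\end{equation}
\end{proposition}
\begin{proof}
Choose $\lambda$ such that $\mathfrak s(\beta_\lambda)=\mathfrak s$. For $h\in(0,1]$, set
\[
\beta^h(x):=h^{1-1/H}\beta_\lambda(x/h),\quad b_h:=v/\mathfrak s+\beta^h\quad\textrm{and}\quad Z^h:=X^{b_h}.
\]
We prove that $Z^h\to Z$ in $\mathcal X$ when $h\to0$. Step 1 compares $Z^h$ with solutions of periodic equations. Steps 2 and 3 check the two conditions of (C).

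\medskip\noindent{\bf Step 1.} For $c\in\R$ and $0\leqslant u<t\leqslant T$, let $\Gamma_{u,t}^{h,c}$ be the value at time $t$ of the solution with drift $c+\beta^h$ and noise $B$, started from $0$ at time $u$. Set $L:=(t-u)h^{-1/H}$. By self-similarity, $(\Gamma_{u,t}^{h,0},B_t-B_u)$ has the distribution of $h(F_L,B_L)$, where $F=F^{\beta_\lambda}$.

The variable $\Gamma_{u,t}^{h,c}$ is obtained from $\Gamma_{u,t}^{h,0}$ by replacing $B$ with $(B_r+cr)_{r\in[0,T]}$. By the Cameron-Martin theorem, the distribution of this process has a square integrable density with respect to that of $B$. So, Theorem \ref{periodic} and the Cauchy-Schwarz inequality give
\begin{equation}\label{tilt_limit}
\Gamma_{u,t}^{h,c}\xrightarrow[h\to0]{\mathbb P}\mathfrak s(B_t-B_u)+\mathfrak sc(t-u)
\end{equation}
and, with a constant not depending on $(h,u,t)$,
\begin{equation}\label{tilt_bound}
\|\Gamma_{u,t}^{h,c}\|_\Lp\leqslant\cc(t-u)^H\quad\textrm{when }L\geqslant1.
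\end{equation}
The function $c+\beta^h$ is $h$-periodic. By the comparison principle for scalar equations, and by the argument leading to (\ref{circle}),
\begin{equation}\label{comparison}
\begin{aligned}
Z_t^h-Z_u^h&\leqslant\Gamma_{u,t}^{h,c}+h&&\textrm{if }v(Z^h)\leqslant\mathfrak sc\textrm{ on }[u,t],\\
Z_t^h-Z_u^h&\geqslant\Gamma_{u,t}^{h,c}-h&&\textrm{if }v(Z^h)\geqslant\mathfrak sc\textrm{ on }[u,t].
\end{aligned}
\end{equation}

\medskip\noindent{\bf Step 2.} If $L\geqslant1$, then $h\leqslant(t-u)^H$. So, (\ref{tilt_bound}) and (\ref{comparison}) with $c=\pm\|v\|_\infty/\mathfrak s$ give
\[
\|Z_t^h-Z_u^h\|_\Lp\leqslant\cc(t-u)^H.
\]
If $L<1$, the same bound follows directly from (\ref{sde}), because
\[
h^{1-1/H}(t-u)=hL\leqslant hL^H=(t-u)^H.
\]
By Kolmogorov's criterion, $\sup_h\E(\|Z^h\|_\gamma^p)<\infty$ for all $\gamma<H$ and $p\geqslant1$.

\medskip\noindent{\bf Step 3.} By Step 2, the pairs $(Z^h,B)$ are tight in $C([0,T])^2$. Let $(Z^*,B^*)$ be a limit in distribution along a sequence $h\to0$. For $\eta>0$, consider the open set of the pairs $(x,w)$ such that
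\[
\max_{[u,t]}v(x)<\mathfrak sc\quad\textrm{and}\quad x_t-x_u>\mathfrak s(w_t-w_u)+\mathfrak sc(t-u)+\eta.
\]
By (\ref{tilt_limit}) and (\ref{comparison}), it contains $(Z^h,B)$ with probability tending to $0$. So, it is negligible for $(Z^*,B^*)$. Apply this, and the analogous statement for lower bounds, to all rational $c,u,t,\eta$. By continuity, almost surely, for all $u<t$,
\[
\min_{[u,t]}v(Z^*)\leqslant\frac{Z_t^*-Z_u^*-\mathfrak s(B_t^*-B_u^*)}{t-u}\leqslant\max_{[u,t]}v(Z^*).
\]
Thus $Z^*-\mathfrak sB^*$ has derivative $v(Z^*)$, and $Z^*$ solves (\ref{homogenized}) with noise $B^*$. The solution map of (\ref{homogenized}) is continuous for the uniform norm. Therefore $\|Z^h-Z\|_\infty\to0$ in distribution, hence in probability.
\end{proof}

\section{Nonexistence of a calculable unbiased statistic}\label{main_section}
For $a\in C_b^3(\R)$, let $Y[a]$ be the solution of the Young equation
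\[
Y_t=t+\int_0^ta(Y_u)dB_u\ ;\ t\in[0,T].
\]
One can think of $Y[a]$ as a clock, which is disturbed by the noise only while it is in the support of $a$. We use the following standard facts (see Friz and Victoir \cite{FV10}, Chapter 10). The solution exists and is unique. Almost surely, $a\mapsto Y[a]$ is continuous from $C_b^3(\R)$ into $C([0,T])$. For $\gamma\in(1/2,H)$,
\begin{equation}\label{apriori}
\|Y[a]\|_\gamma\leqslant\cc(1+\|B\|_\gamma)^{1/\gamma},
\end{equation}
where $\cc$ is uniform over the bounded subsets of $C_b^3(\R)$.

In the sequel, $\ell:=T/4$, and $\rho\geqslant0$ is a nonzero smooth function supported in $[0,\ell]$. For $\varepsilon\in(0,1]$, set
\[
\xi_\varepsilon:=Y[\varepsilon\rho]_T-T\quad\textrm{and}\quad\widetilde\xi_\varepsilon:=\xi_\varepsilon\circ\theta_\ell.
\]

\begin{lemma}\label{clocks}
Let $\chi:\R\to\R$ be smooth and nondecreasing, with $\chi(0)=x_0$ and $\chi'$ compactly supported in $(2\ell,T)$. Then the processes $(\chi(t+\xi_\varepsilon))_{t\in[0,T]}$ and $(\chi(t+\widetilde\xi_\varepsilon))_{t\in[0,T]}$ belong to $\overline{\mathcal S}$.
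\end{lemma}
\begin{proof}
Step 1 shows that $\chi(Y[a])\in\overline{\mathcal S}$ for every smooth $a\geqslant0$ supported in $[0,2\ell]$. Step 2 shows that both processes have this form.

\medskip\noindent{\bf Step 1.} For $\eta\in(0,1]$, define
\[
a_\eta:=a+\frac{\eta^5}{\chi'+\eta}\quad\textrm{and}\quad\chi_\eta(y):=x_0+\int_0^y\frac{\eta^5}{a_\eta(r)}dr.
\]
The derivatives of $1/(\chi'+\eta)$ of order at most $3$ are $O(\eta^{-4})$, so $a_\eta\to a$ in $C_b^3(\R)$ when $\eta\to0$. Where $a=0$, we have $\chi_\eta'=\chi'+\eta$. Where $a>0$, we have $\chi'=0$ and $0<\chi_\eta'\leqslant\eta$. Hence $\|\chi_\eta'-\chi'\|_\infty\leqslant\eta$. Moreover, $\chi_\eta$ is a smooth diffeomorphism of $\R$ whose derivative equals $\eta$ outside a compact set.

By the chain rule, $\chi_\eta(Y[a_\eta])$ solves (\ref{homogenized}) with $\mathfrak s=\eta^5$ and $v=\chi_\eta'\circ\chi_\eta^{-1}$, which is a bounded element of $\mathbb B$. By Proposition \ref{small_noise}, this process belongs to $\overline{\mathcal S}$. It converges uniformly to $\chi(Y[a])$ almost surely, and then in $\mathcal X$ by (\ref{apriori}) and (C). So, $\chi(Y[a])\in\overline{\mathcal S}$.

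\medskip\noindent{\bf Step 2.} Set $Y:=Y[\varepsilon\rho]$. If $Y$ first reaches $\ell$ at a time $\tau\leqslant T$, then $Y_t=\ell+t-\tau$ on $[\tau,T]$ by uniqueness, and $\xi_\varepsilon=\ell-\tau$. Otherwise, $Y_t<\ell$ and $t+\xi_\varepsilon\leqslant Y_T<\ell$ for every $t\leqslant T$. In both cases, $\xi_\varepsilon\leqslant\ell$ and
\begin{equation}\label{delay}
Y_t\vee\ell=(t+\xi_\varepsilon)\vee\ell\ ;\ \forall t\in[0,T].
\end{equation}
Since $\chi$ is constant on $(-\infty,2\ell]$, $\chi(Y_t)=\chi(t+\xi_\varepsilon)$.

Now, set $\widetilde Y:=Y[\varepsilon\rho(\cdot-\ell)]$. By uniqueness, $\widetilde Y_t=t$ for $t\leqslant\ell$, and $\widetilde Y_t=\ell+Y_{t-\ell}\circ\theta_\ell$ for $t\geqslant\ell$. By (\ref{delay}), and since $\widetilde\xi_\varepsilon\leqslant\ell$,
\[
\widetilde Y_t\vee(2\ell)=(t+\widetilde\xi_\varepsilon)\vee(2\ell)\ ;\ \forall t\in[0,T].
\]
Therefore, $\chi(\widetilde Y_t)=\chi(t+\widetilde\xi_\varepsilon)$.
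\end{proof}

The two processes of Lemma \ref{clocks} have the same distribution. The next proposition shows that $\Psi$ can separate them.

\begin{proposition}\label{twins}
If $\varphi$ is not constant, there exist $X,\widetilde X\in\overline{\mathcal S}$, with smooth paths and the same distribution, such that $\Psi(X)\neq\Psi(\widetilde X)$.
\end{proposition}
\begin{proof}
Choose $x_1$ such that $\varphi(x_1)\neq\varphi(x_0)$. Up to a reflection of space and of $B$, we may assume that $x_1>x_0$. Let $\chi$ be as in Lemma \ref{clocks}, with $\chi(T)=x_1$, and set
\[
X_t:=\chi(t+\xi_\varepsilon),\quad\widetilde X_t:=\chi(t+\widetilde\xi_\varepsilon)\quad\textrm{and}\quad\psi:=\varphi\circ\chi.
\]
The first term of (\ref{Psi}) is the same for both processes. So,
\begin{equation}\label{difference}
\Psi(X)-\Psi(\widetilde X)=\E(A(\widetilde\xi_\varepsilon))-\E(A(\xi_\varepsilon)),
\quad\textrm{where }A(y):=\int_0^T\psi(t+y)dB_t.
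\end{equation}
Steps 1 and 2 expand (\ref{difference}) in $\varepsilon$, and $\chi$ is chosen in Step 3. Fix $\gamma\in(1/2,H)$.

\medskip\noindent{\bf Step 1.} Set $Y:=Y[\varepsilon\rho]$ and $\zeta:=\int_0^T\rho(t)dB_t$. By (\ref{young}) and the smoothness of $\rho$,
\[
\|Y-{\rm id}\|_\gamma\leqslant\cc\varepsilon(1+\|Y\|_\gamma)\|B\|_\gamma
\quad\textrm{and}\quad
\|\rho(Y)-\rho\|_\gamma\leqslant\cc(1+\|Y\|_\gamma)\|Y-{\rm id}\|_\gamma.
\]
Then, by (\ref{young}) and (\ref{apriori}),
\[
\|\xi_\varepsilon-\varepsilon\zeta\|_\Lt=\varepsilon\left\|\int_0^T(\rho(Y_t)-\rho(t))dB_t\right\|_\Lt=O(\varepsilon^2).
\]
Let ${\rm p}(r):=(r\vee0)\wedge T$. An integration by parts gives
\begin{equation}\label{parts}
A(y)=\varphi(x_1)B_T-\int_{2\ell}^T\psi'(r)B_{{\rm p}(r-y)}dr.
\end{equation}
Hence $|A(y)-A(y')|\leqslant\cc\|B\|_\gamma|y-y'|^\gamma$. Since $2\gamma>1$,
\[
\E(A(\xi_\varepsilon))-\E(A(\varepsilon\zeta))=O(\varepsilon^{2\gamma})=o(\varepsilon).
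\]
The same holds with $(\widetilde\xi_\varepsilon,\zeta\circ\theta_\ell)$ in place of $(\xi_\varepsilon,\zeta)$.

\medskip\noindent{\bf Step 2.} The function $K(t):=\E(B_t\zeta)$ is continuously differentiable, with derivative
\[
\kappa(t):=\alpha_H\int_0^\ell\rho(u)|t-u|^{2H-2}du.
\]
The centered Gaussian process $B-K\zeta/\E(\zeta^2)$ is independent of $\zeta$. So, for $r\in(0,T)$,
\[
\frac1\varepsilon\E(B_{{\rm p}(r-\varepsilon\zeta)})=
\frac{\E[(K({\rm p}(r-\varepsilon\zeta))-K(r))\zeta]}{\varepsilon\E(\zeta^2)}
\xrightarrow[\varepsilon\to0]{}-\kappa(r),
\]
and the quotient is bounded in absolute value by $\max_{[0,T]}\kappa$. For $\zeta\circ\theta_\ell=\int_0^T\rho(t-\ell)dB_t$, the same computation holds with $\kappa(r-\ell)$ in place of $\kappa(r)$. By (\ref{difference}), (\ref{parts}), Step 1 and dominated convergence,
\begin{equation}\label{expansion}
\Psi(X)-\Psi(\widetilde X)=\varepsilon\int_{2\ell}^T\psi'(r)(\kappa(r-\ell)-\kappa(r))dr+o(\varepsilon).
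\end{equation}

\medskip\noindent{\bf Step 3 (conclusion).} Whatever the choice of $\chi$,
\[
\int_{2\ell}^T\psi'(r)dr=\varphi(x_1)-\varphi(x_0)
\quad\textrm{and}\quad
\int_{2\ell}^T|\psi'(r)|dr\leqslant\|\varphi'\|_\infty(x_1-x_0).
\]
So, when the support of $\chi'$ shrinks to the point $3\ell$, the integral in (\ref{expansion}) tends to
\[
(\varphi(x_1)-\varphi(x_0))(\kappa(2\ell)-\kappa(3\ell)).
\]
This limit is nonzero, because $\kappa$ is strictly decreasing on $(\ell,\infty)$. Fix $\chi$ such that the integral is nonzero, and then take $\varepsilon$ small enough.
\end{proof}

\begin{theorem}\label{main}
Assume that $\varphi\in\mathbb B$ is not constant.
\begin{enumerate}
\item There exists a constant $\cc_{\ref{main}}>0$, depending only on $\varphi$, $x_0$, $\sigma$, $H$ and $T$, such that for every $N\geqslant1$ and every calculable statistic $J$ of $N$ copies,
\[
\sup_{b\in\mathbb B}|\Delta_J(b)|\geqslant\cc_{\ref{main}}.
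\]
\item For every $b_0\in\mathbb B$ and every calculable statistic $J$, there exists a compactly supported $g\in C^1(\R)$ such that $\Delta_J(b_0+zg)\neq0$ for all real $z$ outside a discrete set. In particular, there is no $\eta>0$ such that $J$ is unbiased on
\[
\{b\in\mathbb B:\|b-b_0\|_\infty+\|b'-b_0'\|_\infty<\eta\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Each assertion takes one step.

\medskip\noindent{\bf Step 1.} Let $X$ and $\widetilde X$ be given by Proposition \ref{twins}, and set
\[
\cc_{\ref{main}}:=\frac12|\Psi(X)-\Psi(\widetilde X)|.
\]
There are sequences $(b_k)$ and $(\widetilde b_k)$ in $\mathbb B$ such that $X^{b_k}\to X$ and $X^{\widetilde b_k}\to\widetilde X$ in $\mathcal X$. None of these objects depends on $N$ or $J$. Since $X$ and $\widetilde X$ have the same distribution, $M_J(X)=M_J(\widetilde X)$. Since they have smooth paths, Proposition \ref{continuity} gives
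\[
|\Delta_J(b_k)-\Delta_J(\widetilde b_k)|\xrightarrow[k\to\infty]{}2\cc_{\ref{main}}.
\]
This proves the first assertion.

\medskip\noindent{\bf Step 2.} By Step 1, there exists $b\in\mathbb B$ such that $\Delta_J(b)\neq0$. Let $\omega$ be a smooth and compactly supported function equal to $1$ on $[-1,1]$. For $R\geqslant1$, set $g_R:=(b-b_0)\omega(\cdot/R)$. The functions $b_0+g_R$ coincide with $b$ on $[-R,R]$. Their derivatives are uniformly bounded, because $b-b_0$ has linear growth.

When $R\to\infty$, $\mathbb P(X^{b_0+g_R}\neq X^b)\to0$, and $X^{b_0+g_R}\to X^b$ in $\mathcal X$ by (\ref{gronwall}) and (C). By Proposition \ref{continuity}, $\Delta_J(b_0+g_R)\neq0$ for some $R$. Take $g:=g_R$. The function $z\mapsto\Delta_J(b_0+zg)$ is analytic by Proposition \ref{analytic}, and it does not vanish at $z=1$. So, its zeros are isolated.
\end{proof}

\noindent{\bf Remarks:}
\begin{itemize}
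\item Let $\mathcal S_m={\rm span}\{\varphi_1,\dots,\varphi_m\}$ be a projection space as in \cite{Mb}. For the Hermite basis, it contains a nonconstant element of $\mathbb B$. The same is true for the trigonometric basis of a compact interval when $m\geqslant3$: on $[0,1]$, take $(1-\cos(2\pi x))\mathbf 1_{[0,1]}(x)$. By linearity and Theorem \ref{main}, no estimator with calculable coordinates is unbiased for the projection of $bf_b$ on $\mathcal S_m$. This remains true on the class of the dissipative drift functions ($\sup b'<0$), which contains a neighborhood of each of its points.
\item Assume that $\varphi\neq0$ is compactly supported. When $H=1/2$, the statistic (\ref{ito}) is bounded, so its empirical mean has quadratic risk $O(1/N)$ uniformly on $\mathbb B$. When $H>1/2$, the maximal quadratic risk on $\mathbb B$ of every calculable statistic is at least $\cc_{\ref{main}}^2$, for every $N$. The drift functions responsible for this bound have large derivatives. So, it does not exclude uniform consistency on classes where $\|b'\|_\infty$ is bounded.
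\item The condition on $\varphi$ is necessary: if $\varphi=c$, then $c(X_T-x_0)$ is unbiased. The family of drift functions also has to be rich enough. On $\{b_0+c\ ;\ c\in\R\}$ with $b_0$ known, the right-hand side of (\ref{trace}) is itself a calculable unbiased statistic.
\item Two cases are not settled here. One is that of Borel statistics which do not satisfy Definition \ref{calculable}. The other is the stationary model, in which the initial condition depends on $b$ and on the past of the noise.
\end{itemize}

\end{document}
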